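\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\rmax}{\R_{\max}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\new}[1]{{\em #1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\title[Max-plus finite elements of high degree]{Max-plus finite elements of high degree and the Legendre condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
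\begin{abstract}
We approximate the value function of a finite horizon optimal control problem in dimension $n$ by a maximum of polynomials, uniformly on a cube. We consider problems with no state constraints, analytic data, dynamics affine in the control, a regular convex control set such as a box or a ball, and bounded optimal trajectories and controls. If the Hessian of the Lagrangian in the control is negative definite, then $(\log 1/\eps)^C$ coefficients give the accuracy $\eps$, whatever shocks, caustics and saturations occur. The exponent $C$ depends on the problem. For a fixed problem with rational polynomial data, the coefficients can be computed in time polynomial in $\log 1/\eps$. If the Hessian is only semidefinite, raising the degree may be almost useless. For every $n\geq5$ and $\gamma<n/2-2$, we give a polynomial problem which needs at least $c\,\eps^{-\gamma}$ coefficients, whereas $O(\eps^{-n/2})$ quadratic elements suffice.
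\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the problem
\begin{subequations}\label{problem}
\begin{gather}
\text{maximize }\int_0^t\ell(x(s),u(s))\,ds+\phi(x(t))\enspace,\\
\dot x(s)=f(x(s),u(s)),\quad x(0)=x,\quad u(s)\in U\enspace,
\end{gather}
\end{subequations}
in which the state moves freely in $\R^n$, the control is measurable with values in $U\subset\R^m$, and $0\leq t\leq T$. The optimal reward $v(x,t)$ is the \new{value function}. Under standard hypotheses it is the viscosity solution of
\[
\partial_tv=H(x,\partial_xv),\quad v(\cdot,0)=\phi,\qquad
H(x,p)=\sup_{u\in U}\big(\ell(x,u)+p\cdot f(x,u)\big)\enspace.
\]
The \new{evolution semigroup} $S^t:\phi\mapsto v^t:=v(\cdot,t)$ commutes with maxima and with the addition of constants. In other words, it is linear over the max-plus semiring $\rmax=\R\cup\{-\infty\}$.

The method of Fleming and McEneaney~\cite{FM} and the max-plus finite element method of Akian, Gaubert and Lakhoua~\cite{AGL04,AGL08} exploit this linearity. Both represent $v^t$ as $\max_i(w_i+\lambda_i)$, where the \new{finite elements} $w_i$ are typically quadratic functions or cones. The analysis of~\cite{AGL04} bounds the error of the method in terms of projection errors on such families. Gaubert, McEneaney and Qu~\cite{GMQ} showed that a smooth value function generally needs of the order of $\eps^{-n/2}$ quadratic elements with a common Hessian for an accuracy $\eps$, and this order is attained~\cite{Lak}.

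In the classical finite element method, one overcomes such a limit by raising the degree. For elliptic problems with analytic data in a polygon, the error then decays like $\exp(-N^c)$ in the number $N$ of degrees of freedom, in spite of the corner singularities~\cite{GB}. We ask whether max-plus finite elements can do the same. The singularities of a value function are curved, may be very degenerate, and are not known in advance. A maximum of polynomials does produce curved kinks. However, at a conjugate point $v$ may behave like $|x_1|^{4/3}$, which is not a finite maximum of smooth functions, and control constraints create further singularities.

We treat problems with analytic $f$ and $\ell$, with $f$ affine in $u$, with a regular convex set $U$, and with bounded optimal trajectories and controls. The precise assumptions are (H1)--(H3) in Section~\ref{sec-error}. The answer depends on the \new{strict Legendre condition} $\partial_u^2\ell<0$.

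Under this condition, we show that the semigroup preserves every rate of approximation by polynomial elements, up to logarithms. Suppose that $\phi$ is locally Lipschitz and within $\eps$ of a maximum of $N$ polynomials, whose degrees and coefficient lengths are polynomial in $\log1/\eps$. Then $v$ is within $2\eps$ of a maximum of $N(\log1/\eps)^C$ polynomials of the same kind (Theorem~\ref{th-main}). For analytic $\phi$, the error is at most $\exp(-N^c)$ with $N$ degrees of freedom (Corollary~\ref{cor-exp}). This holds in every dimension and for every finite horizon, with no hypothesis on the singularities of $v$. For a fixed problem with rational polynomial data, the approximation is computable in time polynomial in $\log1/\eps$ (Proposition~\ref{prop-algo}).

If we only assume $\partial_u^2\ell\leq0$, then quadratic elements are nearly optimal in the worst case. For $n\geq5$ and $\gamma<n/2-2$, we construct a polynomial problem with three bounded controls which needs at least $c\,\eps^{-\gamma}$ degrees of freedom, whatever the degrees of the elements (Theorem~\ref{th-lower}). The bound also applies to concave elements of arbitrary shape and to piecewise polynomials on simplicial meshes. Unlike the bound of~\cite{GMQ}, it comes from the control problem and not from the low degree of the elements.

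Theorem~\ref{th-main} is a multidimensional max-plus counterpart of the theorem of DeVore and Lucier~\cite{DL}, according to which convex scalar conservation laws in one dimension preserve high orders of approximation by splines with free knots. The qualitative background is the theory of subanalytic value functions and regular synthesis~\cite{Tamm,Bru,Sus79,Sus82}, together with the examples of non-subanalytic value functions~\cite{LS} and of fractal optimal syntheses~\cite{ZLH}. To our knowledge, neither the rate $\exp(-N^c)$ nor the lower bound was known.

The exponent $C$ produced by the proof is very large, and we make no claim of practical efficiency. The elements depend on the data, as they must (Proposition~\ref{prop-fixed}), and we compute them by elimination, without the Petrov--Galerkin recursion of~\cite{AGL04}. The lower bound concerns the representations listed above. It does not exclude separable formats such as that of~\cite{AGLQ}.

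\section{Preliminaries on polynomials and their roots}
\subsection{Sizes and elimination}
Until Section~\ref{sec-lower}, $|\cdot|$ is the sup-norm. We set $I=[-1,1]$, and we write $\D_r$ for the closed complex polydisc of radius $r$ centered at $0$, in any dimension.

A real polynomial has \new{size} at most $L$ if its degree is at most $L$ and its coefficients are bounded by $2^L$ in absolute value. We always take $L\geq2$, and $\poly(L)$ denotes a quantity bounded by $L^C$. In this section and the next, $C$ depends only on the number of variables. Sums, products, compositions and resultants of polynomials of size at most $L$ have size $\poly(L)$. So do the factors over $\Z$ of an integer polynomial of size at most $L$, by Gelfond's inequality.

We use quantifier elimination in the following form~\cite[Chapter~14]{BPR}. Consider a first order formula over $\R$ with a fixed number of variables and of atoms, whose polynomials have integer coefficients and size at most $L$. It is equivalent to a quantifier free formula in $\poly(L)$ integer polynomials of size $\poly(L)$, which can be computed in $\poly(L)$ bit operations.

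We also use Cauchy's estimate. If $\rho$ is holomorphic and bounded by $A$ on $\D_r$, then its homogeneous part of degree $k$ is bounded by $A(|\xi|/r)^k$ at every point $\xi$. Hence its Taylor polynomial of degree $K$ is within $A2^{-K}$ of $\rho$ on $\D_{r/2}$.

\subsection{Charts avoiding a hypersurface}
A \new{chart} is a map $\Phi:\CC^d\to\CC^d$ of the form
\[
\Phi_j(\xi)=\psi_j(\xi_1,\dots,\xi_{j-1})+r_j\xi_j,\qquad 1\leq j\leq d\enspace,
\]
where the $\psi_j$ are real polynomials and $r_j>0$. It has size at most $L$ if the $\psi_j$ do and $2^{-L}\leq r_j\leq2^L$. Solving for $\xi_1,\dots,\xi_d$ in turn shows that $\Phi^{-1}$ is then a real polynomial map of size $\poly(L)$.

\begin{lem}\label{lem-roots}
Let $P\in\Z[x_1,\dots,x_d,y]$ be squarefree, of size at most $L$ and of degree $e\geq1$ in $y$. Let $D\neq0$ be the resultant of $P$ and $\partial_yP$ with respect to $y$. Let $\Phi$ be a chart of size at most $L$ such that $|D\circ\Phi|\geq2^{-L}$ on $\D_4$. Then, on $\D_4$,
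\[
P(\Phi(\xi),y)=a(\xi)\prod_{i=1}^e(y-\rho_i(\xi))\enspace,
\]
where the $\rho_i$ are holomorphic and bounded by $2^{\poly(L)}$, and where $|a|$ and $|\rho_i-\rho_l|$, $i\neq l$, are at least $2^{-\poly(L)}$.
\end{lem}
\begin{proof}
Up to sign, $D$ is the product of the leading coefficient and the discriminant of $P$. Both are bounded by $2^{\poly(L)}$ on $\Phi(\D_4)$, so both are at least $2^{-\poly(L)}$ in modulus. The roots are therefore simple and bounded by $2^{\poly(L)}$. They are single valued because $\D_4$ is simply connected. Their separation follows from the expression $a^{2e-2}\prod_{i<l}(\rho_i-\rho_l)^2$ of the discriminant.
\end{proof}

\begin{lem}\label{lem-charts}
Let $P\in\Z[x_1,\dots,x_d]$ be nonzero, of size at most $L$. There is a nonzero integer polynomial $R$ of size $\poly(L)$ with the following property. For every $\Lambda\geq L$, there are $\poly(\Lambda)$ charts $\Phi$ of size $\poly(\Lambda)$ such that
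\begin{enumerate}
\item $|P\circ\Phi|\geq2^{-\poly(\Lambda)}$ on $\D_4$;
\item the sets $\Phi(I^d)$ cover $\{x\in[-2,2]^d:|R(x)|\geq2^{-\Lambda}\}$.
\end{enumerate}
\end{lem}
\begin{proof}
We argue by induction on $d$, the case $d=0$ being trivial. We may assume that $P$ is squarefree. Indeed, all irreducible factors are bounded by $2^{\poly(\Lambda)}$ on $\Phi(\D_4)$, so a lower bound for their product gives one for each of them.

Write $x=(x',y)$. If $P$ does not depend on $y$, we complete the charts in the variables $x'$ by $y=2\xi_d$. Otherwise we apply the induction hypothesis to the resultant $D(x')$, which gives a polynomial $R'$, and we set $R=R'P$. At a point to be covered, $|R'(x')|$ and $|P(x)|$ are both at least $2^{-\poly(\Lambda)}$. So $x'$ lies in $\Phi'(I^{d-1})$ for one of $\poly(\Lambda)$ charts $\Phi'$ to which Lemma~\ref{lem-roots} applies, with $\poly(\Lambda)$ in place of $L$.

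\emph{Refinement of the base.} For $i\neq l$, the real part of the holomorphic function $\log(\rho_i-\rho_l)$ is bounded by $\poly(\Lambda)$ in absolute value on $\D_4$. Its derivative is thus bounded by $\poly(\Lambda)$ on $\D_2$. Cut $I^{d-1}$ into $\poly(\Lambda)$ small cubes $c+hI^{d-1}$, and replace $\Phi'$ by the charts $\Phi'(c+h\,\cdot)$. In each new chart the conclusions of Lemma~\ref{lem-roots} hold on $\D_8$, and
\begin{equation}\label{e-slow}
|(\rho_i-\rho_l)(\xi')-(\rho_i-\rho_l)(\zeta')|\leq\tfrac1{10}|(\rho_i-\rho_l)(\zeta')|,\qquad \xi',\zeta'\in\D_8\enspace.
\end{equation}

\emph{The charts.} The function $\rho_{\bar\imath}(\xi'):=\overline{\rho_i(\overline{\xi'})}$ is again one of the roots. We consider the \new{candidates}
\[
g=\tfrac12(\rho_i+\rho_{\bar\imath})+jr\enspace,
\]
where $1\leq i\leq e$, $j$ is an integer with $|j|\leq20$, and $r$ is a power of $2$ between $2^{-\poly(\Lambda)}$ and $2^{\poly(\Lambda)}$. There are $\poly(\Lambda)$ candidates, and they are real at real points. We keep those for which $|g-\rho_l|\geq6r$ on $\D_4$ for all $l$.

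For each of them, Cauchy's estimate gives a real polynomial $\psi$ of size $\poly(\Lambda)$ with $|\psi-g|\leq r/2$ on $\D_4$. Set
\[
\Phi(\xi',\xi_d)=(\Phi'(\xi'),\psi(\xi')+r\xi_d)\enspace.
\]
On $\D_4$, the last coordinate is at distance at least $r$ from every root. Hence $|P\circ\Phi|\geq|a|r^e$, which proves~(1).

\emph{The covering.} Let $x=(\Phi'(\zeta'),y)$ be a point to be covered, with $\zeta'\in I^{d-1}$. Let $\rho_i(\zeta')$ be a root nearest to $y$, at distance $\delta$. The bounds on $|P(x)|$, on $a$ and on the roots give $2^{-\poly(\Lambda)}\leq\delta\leq2^{\poly(\Lambda)}$. This determines the range allowed for $r$. Choose $r$ with $10r\leq\delta<20r$, and then $j$ with $|y-g(\zeta')|\leq r/2$. At $\zeta'$ we have
\[
|g-\rho_l|\geq9.5\,r\quad\text{for all }l,\qquad |g-\rho_i|=|g-\rho_{\bar\imath}|\leq20.5\,r\enspace.
\]
Now $g-\rho_l=\frac12(\rho_i-\rho_l)+\frac12(\rho_{\bar\imath}-\rho_l)+jr$. By~\eqref{e-slow}, this function differs from its value at $\zeta'$ by at most $\frac1{10}(20.5\,r+|g-\rho_l|(\zeta'))$. So $|g-\rho_l|\geq6.5\,r$ on $\D_4$, and the candidate is kept. Since $|y-\psi(\zeta')|\leq r$, we get $x\in\Phi(I^d)$.
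\end{proof}

\section{Polynomial max-plus finite elements}
\subsection{Adapted spaces of finite elements}
Let $w_1,\dots,w_p$ be functions from a cube of $\R^d$ to $\rmax$. They generate the \new{semimodule} of all functions $\max_i(w_i+\lambda_i)$, $\lambda_i\in\rmax$. The \new{projection} of a function $F$ on this semimodule is its greatest element below $F$. It has the coefficients $\lambda_i=\inf(F-w_i)$, see~\cite{AGL04}.

\begin{defin}[Degrees of freedom]
If $w_1,\dots,w_p$ are polynomials in $d$ variables, the number of \new{degrees of freedom} of $\max_iw_i$ is the total number of coefficients, $\sum_i\binom{d+\deg w_i}{d}$.
\end{defin}

A semimodule chosen independently of the data cannot have high order, whatever the shape of its elements. This is already seen on linear functions, which are, up to constants, value functions for $f=u$ and $\ell=-\frac12u\cdot u$.

\begin{prop}\label{prop-fixed}
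If every function $x\mapsto a\cdot x$, $a\in I^d$, is within $\eps$ on $I^d$ of the semimodule generated by $w_1,\dots,w_p$, then $p\geq\eps^{-d/2}$.
\end{prop}
\begin{proof}
In the approximation of $a\cdot x$, let $i=i(a)$ attain the maximum at $x=a$. Then $w_i(a)-w_i(a')\geq a\cdot(a-a')-2\eps$ for all $a'\in I^d$. If $i(a)=i(a')$, adding the symmetric inequality gives $(a-a')\cdot(a-a')\leq4\eps$. So $I^d$ is covered by $p$ cubes of side $2\sqrt\eps$.
\end{proof}

\subsection{Approximation of algebraic functions}
The next theorem provides the elements. Its bounds are polynomial in the degree of the equation, so that it can be applied to polynomial approximations of analytic data.

\begin{thm}\label{th-alg}
Let $F:\R^d\to\R$ be continuous. Assume that on $[-2,2]^d$ it is bounded by $2^L$ and $2^L$-Lipschitz. Assume also that $P(x,F(x))=0$ on $\R^d$, for a nonzero integer polynomial $P$ of size at most $L$. Then $F$ is within $2^{-L}$, on $I^d$, of a maximum of $\poly(L)$ polynomials of size $\poly(L)$.
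\end{thm}
\begin{proof}
We may take $P$ squarefree. It depends on $y$, since it is nonzero. Apply Lemma~\ref{lem-charts} to its resultant $D$, and let $e$ be the degree of the polynomial $R$ so obtained. Set $\eps=2^{-L-2}$ and $h=2^{-L}\eps/(e+1)$. Take the charts corresponding to some $\Lambda=\poly(L)$ with $2^{-\Lambda}\leq(h/2)^e$.

Fix one of these charts $\Phi$. The roots given by Lemma~\ref{lem-roots} are distinct, so by continuity $F\circ\Phi$ coincides on $[-4,4]^d$ with a single root $\rho$. This root is bounded by $A=2^{\poly(L)}$ on $\D_4$. For some $K=\poly(L)$, its Taylor polynomial $q$ of degree $K$ satisfies
\[
|q-\rho|\leq\eps\ \text{ on }\D_2,\qquad |q(\xi)|\leq2A|\xi|^K\ \text{ if }|\xi|\geq2\enspace.
\]
Since $2s/3\geq s^{1/3}$ for $s\geq2$, there is an integer $\nu=\poly(L)$ such that
\[
d\,(2/3)^{2\nu}\leq\eps,\qquad (2s/3)^{2\nu}\geq2As^K+2^L\ \text{ for all }s\geq2\enspace.
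\]
We define the polynomial
\begin{equation}\label{e-element}
w_\Phi(x)=q(\xi)-\sum_{j=1}^d(2\xi_j/3)^{2\nu},\qquad \xi=\Phi^{-1}(x)\enspace,
\end{equation}
which has size $\poly(L)$. Considering the cases $|\xi|\leq2$ and $|\xi|\geq2$ separately, we get
\begin{equation}\label{e-twosided}
w_\Phi\leq F+\eps\ \text{ on }[-2,2]^d,\qquad w_\Phi\geq F-2\eps\ \text{ on }\Phi(I^d)\enspace.
\end{equation}

The charts may miss the set where $R$ is small. To fill it, we take as elements all the translates $w_\Phi(\cdot+hj)$, $j\in\{0,\dots,e\}^d$. On $I^d$ they are bounded above by $F+2\eps$. Let $c_\beta x^\beta$ be a term of $R$ of degree $e$. The finite difference of $R$ of order $\beta$ and step $h$ is the constant $\beta!\,c_\beta h^e$, and $|c_\beta|\geq1$. The absolute values of the weights in this difference sum to $2^e$. Hence, for each $x\in I^d$, some $j$ satisfies $|R(x+hj)|\geq(h/2)^e$. The point $x+hj$ then lies in some $\Phi(I^d)$, and~\eqref{e-twosided} gives $w_\Phi(x+hj)\geq F(x)-3\eps$.
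\end{proof}

\subsection{Comparison with analytic parametrizations}
Yomdin covered planar semialgebraic sets, outside a few boxes of side $\delta$, by $O(\log1/\delta)$ analytic charts, and proposed to use such coverings for approximation; see~\cite{Yom}. Binyamini and Novikov~\cite{BN} constructed complex cellular decompositions in all dimensions, with complexity polynomial in the degree. Lemma~\ref{lem-charts} is an elementary statement of the same family. The dyadic subdivision near the roots and the use of the slow variation of nonvanishing holomorphic functions come from these works. The additional feature needed here is that the charts have polynomial inverses. This turns a parametric approximation into the polynomial~\eqref{e-element}, which stays below $F+\eps$ on the whole cube.

\section{Error analysis}\label{sec-error}
We fix a closed cube $Q\subset\R^n$ and $T>0$, and we use the following assumptions.
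\begin{itemize}
\item[-] (H1) The maps $f$ and $\ell$ are real analytic on $\R^n\times\R^m$, and $f$ is affine in $u$.
\item[-] (H2) The set $U$ is nonempty and is defined by finitely many inequalities $g_i(u)\leq0$, with $g_i$ convex and analytic on $\R^m$. At each point of $U$, the gradients of the active constraints are linearly independent.
\item[-] (H3) The map $\phi$ is locally Lipschitz. There is an integer $b$ such that, for every $(x,t)\in Q\times[0,T]$, Problem~\eqref{problem} has an optimal trajectory with $|x(s)|\leq b$ and $|u(s)|\leq b$.
\item[-] (H4) The Hessian $\partial_u^2\ell$ is negative definite on $\R^n\times U$.
\end{itemize}
Assumption (H2) allows $\R^m$, boxes and Euclidean balls. If $U$ is compact, $\ell$ is concave in $u$ and the trajectories issued from $Q$ are uniformly bounded, then the existence required in (H3) follows from Filippov's theorem. From now on, the constants, including those in $\poly(L)$, may depend on the problem.

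\begin{thm}\label{th-main}
Assume {\rm(H1)--(H4)}. There is a constant $C$ such that the following holds for all integers $L\geq2$, $N\geq1$ and all $\eps\geq0$. If $\phi$ is within $\eps$, on $[-b,b]^n$, of a maximum of $N$ polynomials of size at most $L$, then there are polynomials $w_1,\dots,w_p$ in $(x,t)$, of size at most $L^C$, such that
\[
p\leq NL^C,\qquad \sup_{Q\times[0,T]}\Big|v-\max_{1\leq i\leq p}w_i\Big|\leq\eps+2^{-L}\enspace.
\]
\end{thm}

\begin{cor}\label{cor-exp}
Assume {\rm(H1)--(H4)}, and let $\phi$ be obtained from finitely many analytic functions on $\R^n$ by taking maxima and minima. There is $c>0$ such that, for all large $N$, the function $v$ is within $\exp(-N^c)$, on $Q\times[0,T]$, of a maximum of polynomials with at most $N$ degrees of freedom.
\end{cor}

To prove these results, we show that optimal trajectories consist of a bounded number of analytic arcs. This gives a finite dimensional formula for $v$, to which Theorem~\ref{th-alg} applies.

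\subsection{A uniform bound on the number of arcs}
Bounds on the number of switchings, and their derivation from the Noetherian property of analytic germs, go back to Sussmann~\cite{Sus79,Sus82}; see also~\cite{Bru}. We give a full proof of the version that we need.

\begin{lem}\label{lem-dir}
For all integers $k\geq0$ and all $C,\eta>0$, there is an integer $\nu$ with the following property. Let $\sigma_0,\dots,\sigma_k$ be vector valued $C^1$ functions on a compact interval $J$ of length at most $1$, such that
\begin{equation}\label{e-chain}
|\dot\sigma_j-\sigma_{j+1}|\leq C|\sigma_0|\quad(j<k),\qquad |\dot\sigma_k|\leq C\max_{j\leq k}|\sigma_j|\enspace.
\end{equation}
Then $J$ can be cut into at most $\nu$ intervals, in the interior of each of which either $\sigma_0\equiv0$, or $\sigma_0$ does not vanish and $\sigma_0/|\sigma_0|$ has oscillation at most $\eta$.
\end{lem}
\begin{proof}
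For $|\tau|\leq1$, the rescaled functions $\tilde\sigma_j(\theta)=\tau^j\sigma_j(s_0+\tau\theta)$ satisfy~\eqref{e-chain} with the constant $C|\tau|$. After a first subdivision, we may thus assume that $J=[0,1]$ and that $C=\delta$ is small in terms of $k$ and $\eta$. If all the $\sigma_j$ vanish at a point, they vanish identically by Gronwall's lemma, so we exclude this case. For $k=0$, we conclude from $|\sigma_0(s)-\sigma_0(0)|\leq(e^\delta-1)|\sigma_0(0)|$.

For $k\geq1$ we argue by induction. Define
\[
\rho(s)=\max_{j<k}\big(|\sigma_j(s)|/|\sigma_k(s)|\big)^{1/(k-j)}\enspace,
\]
with $\rho(s)=+\infty$ when $\sigma_k(s)=0$. This is a continuous map to $[0,+\infty]$. Let it attain its minimum $\rho_0$ at $s_0$, and let $K\geq1$ be large in terms of $k$ and $\eta$.

On an interval of length $\tau\leq K\rho_0$, the inequality $\rho\geq\rho_0$ gives
\[
\tau^k|\sigma_k|\leq K^k\max_{j<k}\tau^j|\sigma_j|\enspace.
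\]
So $\tilde\sigma_0,\dots,\tilde\sigma_{k-1}$ satisfy~\eqref{e-chain} at order $k-1$, with the constant $K^k+\delta$. The induction hypothesis therefore applies on each side of $s_0$ in the set $\{s\in J:|s-s_0|\leq K\rho_0\}$.

Now let $s\in J$ with $\tau=s-s_0$ and $|\tau|>K\rho_0$. Then $\sigma_k(s_0)\neq0$, and $|\tilde\sigma_j(0)|\leq|\tilde\sigma_k(0)|/K$ for $j<k$. We compare $\tilde\sigma$ on $[0,1]$ with the solution of $y_j'=y_{j+1}$, $y_k'=0$, starting from $(0,\dots,0,\tilde\sigma_k(0))$. Gronwall's lemma gives
\[
\big|k!\,\tau^{-k}\sigma_0(s)-\sigma_k(s_0)\big|\leq C_k(\delta+1/K)\,|\sigma_k(s_0)|\enspace,
\]
with $C_k$ depending only on $k$. Hence $\sigma_0$ does not vanish, and its direction has oscillation at most $\eta$, on each of the at most two remaining intervals.
\end{proof}

Let $z=(x,p)$ and $\cH(z,u)=\ell(x,u)+p\cdot f(x,u)$, and set $V(z,u)=(f,-\partial_x\cH)$. A \new{family of arcs} is given by a cube $B_\alpha\subset\R^{2n}$, with rational center $\hat z_\alpha$ and rational radius $\varrho_\alpha$, and by a map $u_\alpha$ analytic near $B_\alpha$. The \new{arc} issued from $z\in B_\alpha$ is the solution of $\dot z=V(z,u_\alpha(z))$ during a time $\tau\in[0,\varrho_\alpha]$. We denote its final state, final control and accumulated reward by $X_\alpha(z,\tau)$, $U_\alpha(z,\tau)$ and $A_\alpha(z,\tau)$. We require that these maps, and the maps $g_i\circ U_\alpha$, be holomorphic on the closed polydisc of center $(\hat z_\alpha,0)$ and radius $2\varrho_\alpha$. An arc need not satisfy the control constraint.

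\begin{prop}\label{prop-arcs}
Under {\rm(H1)--(H4)}, there are finitely many families of arcs and an integer $\kappa$ such that each optimal trajectory of {\rm(H3)} is a concatenation of $\kappa$ arcs from these families, some of which may have zero length.
\end{prop}
\begin{proof}
We use the maximum principle for a free endpoint and a locally Lipschitz terminal reward~\cite[Chapter~22]{Cla}. It provides a costate $p(\cdot)$ such that $z=(x,p)$ solves $\dot z=V(z,u)$, the control $u(s)$ maximizes $\cH(z(s),\cdot)$ on $U$ for almost every $s$, and $p(t)$ is a generalized gradient of $\phi$ at $x(t)$. (If $U$ is unbounded, apply it to $U\cap[-b-1,b+1]^m$ and use concavity.) By Gronwall's lemma, $|p(s)|\leq b'$ for a constant $b'$.

Let $Z$ be the compact set of those $z$ with $|x|\leq b$ and $|p|\leq b'$ for which $\cH(z,\cdot)$ has a maximizer on $U$ of norm at most $b$. This maximizer $u^*(z)$ is unique by (H4). It is continuous on $Z$, because its graph is compact. So $z(\cdot)$ stays in $Z$, we may take $u(s)=u^*(z(s))$ for all $s$, and $z(\cdot)$ is $C^1$.

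\emph{Local form of the maximizer.} Fix $z_0\in Z$. Let $\alpha_0$ be the set of active constraints at $u^*(z_0)$, and let $\mu^0\geq0$ be the vector of Kuhn--Tucker multipliers. For each set $\alpha$ with $\operatorname{supp}\mu^0\subset\alpha\subset\alpha_0$, consider the system
\begin{equation}\label{e-kkt}
\partial_u\cH(z,u)=\sum_{i\in\alpha}\mu_i\nabla g_i(u),\qquad g_i(u)=0\quad(i\in\alpha)\enspace.
\end{equation}
By (H2) and (H4), its Jacobian in $(u,\mu)$ is invertible at $(z_0,u^*(z_0),\mu^0)$. It thus defines an analytic map $u_\alpha$ near $z_0$. By (H2), the multipliers of $u^*(z)$ are continuous in $z$. Hence, for $z\in Z$ near $z_0$, the active set of $u^*(z)$ is one of these sets $\alpha$, and $u^*(z)=u_\alpha(z)$.

\emph{Local bound.} Let $\cA$ be a nonempty collection of such sets, and choose $\beta\in\cA$. Define the analytic maps
\[
W(z)=V(z,u_\beta(z)),\qquad \sigma_0=(u_\alpha-u_{\alpha'})_{\alpha,\alpha'\in\cA},\qquad \sigma_{j+1}=D\sigma_j\,W\enspace.
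\]
The ring of analytic germs at $z_0$ is Noetherian. So for some $k$, the components of $\sigma_{k+1}$ lie in the ideal generated by those of $\sigma_0,\dots,\sigma_k$, and $|\sigma_{k+1}|\leq C\max_{j\leq k}|\sigma_j|$ near $z_0$. Choose a compact neighborhood $\Omega$ of $z_0$ on which all of this holds for every $\cA$.

Let $J$ be a compact interval of length at most $1$ on which $z(s)\in\Omega$ and $u(s)\in\{u_\alpha(z(s)):\alpha\in\cA\}$. We claim that $J$ splits into a bounded number of intervals, on each of which $u=u_\alpha(z)$ for a single $\alpha$. We use induction on $\#\cA$, the case $\#\cA=1$ being clear.

Since $|\dot z-W(z)|\leq C|\sigma_0(z)|$, the functions $\sigma_j(z(s))$ satisfy~\eqref{e-chain}. Apply Lemma~\ref{lem-dir} with $\eta<1/\#\cA$, and let $J'$ be the interior of one of the resulting intervals. If $\sigma_0\equiv0$ on $J'$, any $\alpha\in\cA$ will do. Otherwise, fix a time in $J'$. At this time, for some coordinate $l$, the numbers $(u_\alpha)_l$ span an interval of length $|\sigma_0|$. They therefore leave a gap of length at least $|\sigma_0|/\#\cA$, which divides $\cA$ into two nonempty parts $\cA_+$ and $\cA_-$. By the choice of $\eta$,
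\[
(u_\alpha)_l>(u_{\alpha'})_l\quad\text{throughout }J',\qquad \alpha\in\cA_+,\ \alpha'\in\cA_-\enspace.
\]
The sets of times at which $u(s)$ is given by an index of $\cA_+$, and by an index of $\cA_-$, are thus disjoint. They are closed in $J'$ and cover it, so one of them is the whole of $J'$. The induction hypothesis applies on the closure of $J'$, which proves the claim.

\emph{Conclusion.} Choose a rational cube in $\Omega$, containing $z_0$ in its interior, and small enough that each $u_\alpha$ defines a family of arcs on it. The interiors of finitely many such cubes cover $Z$. Since $\dot z$ is uniformly bounded, $[0,t]$ splits into a bounded number of short intervals, on each of which $z(\cdot)$ stays in one cube. We apply the claim on each of them, and we add arcs of zero length if needed.
\end{proof}

\subsection{A finite dimensional formula for the value function}
Let $\omega=(\alpha_1,\dots,\alpha_\kappa)$ be a sequence of families from Proposition~\ref{prop-arcs}. Let $Y_\omega$ be the box of all $y=(z_1,\tau_1,\dots,z_\kappa,\tau_\kappa,x_{\kappa+1})$ with
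\[
z_j=(x_j,p_j)\in B_{\alpha_j},\qquad \tau_j\in[0,\varrho_{\alpha_j}],\qquad x_{\kappa+1}\in[-b,b]^n\enspace.
\]
The \new{defect} $E_\omega(x,t,y)\geq0$ is the maximum of the numbers
\[
|x-x_1|,\qquad \Big|t-\sum_j\tau_j\Big|,\qquad |X_{\alpha_j}(z_j,\tau_j)-x_{j+1}|,\qquad g_i\big(U_{\alpha_j}(z_j,\theta\tau_j)\big)\enspace,
\]
over all $i$, all $j$ and all $\theta\in[0,1]$.

\begin{prop}\label{prop-formula}
There is an integer $\Gamma$ such that, on $Q\times[0,T]$,
\begin{equation}\label{e-formula}
v(x,t)=\max_\omega\max_{y\in Y_\omega}\Big(\sum_jA_{\alpha_j}(z_j,\tau_j)+\phi(x_{\kappa+1})-\Gamma E_\omega(x,t,y)\Big)\enspace.
\end{equation}
\end{prop}
\begin{proof}
By Proposition~\ref{prop-arcs}, the value $v(x,t)$ is attained on the right with zero defect. Conversely, fix $\omega$ and $y$, and write $E$ for the defect.

The arcs form a path in a fixed compact set, with at most $\kappa$ jumps, each of size at most $E$. By (H2), all the $g_i$ are negative at some point. By convexity, $\dist(u,U)\leq C\max_ig_i(u)_+$ on bounded sets. So the control of the path is within $CE$ of $U$. Project it on $U$, and truncate it, or extend it by a fixed element of $U$, to the interval $[0,t]$.

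If $E$ is less than a small constant $E_0$, Gronwall's lemma shows that the resulting trajectory from $x$ exists on $[0,t]$ and follows the path within $CE$. Its reward is at least $\sum_jA_{\alpha_j}+\phi(x_{\kappa+1})-CE$. So the expression in~\eqref{e-formula} is at most $v(x,t)$ when $\Gamma\geq C$. If $E\geq E_0$, the same holds for $\Gamma$ large, because $v$ and the first two terms are bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Let $|\phi-\max_{l\leq N}\phi_l|\leq\eps$ on $[-b,b]^n$. Replacing $\phi$ by $\max_l\phi_l$ changes the right side of~\eqref{e-formula} by at most $\eps$. Next, replace $X_\alpha$, $A_\alpha$ and $g_i\circ U_\alpha$ by their Taylor polynomials of degree $O(L)$. Round their coefficients, and those of the $\phi_l$, to multiples of a power of two of the form $2^{-\poly(L)}$. We can do this so that the right side changes by at most $2^{-L-1}$.

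The maximum over $l$ commutes with the other two. Hence $v$ is within $\eps+2^{-L-1}$ of $\max_{\omega,l}F_{\omega,l}$, where
\[
F_{\omega,l}(x,t)=\max_{y\in Y_\omega}\Big(\sum_j\tilde A_{\alpha_j}(z_j,\tau_j)+\tilde\phi_l(x_{\kappa+1})-\Gamma\tilde E_\omega(x,t,y)\Big)
\]
and the tildes mark the replacements. There are $O(N)$ such functions.

Each $F_{\omega,l}$ is defined and $\Gamma$-Lipschitz on all of $\R^{n+1}$, and $|F_{\omega,l}(0)|\leq2^{\poly(L)}$. After clearing denominators, its graph is described by a formula with a fixed number of variables and atoms, in integer polynomials of size $\poly(L)$. Eliminate the quantifiers, and let $P$ be the product of the nonzero polynomials in the resulting formula. A point of the graph at which $P\neq0$ would be interior to the graph, which is impossible. So $P$ vanishes on the graph, and it has size $\poly(L)$.

We rescale by an integer so that $Q\times[0,T]$ lies in $I^{n+1}$. Theorem~\ref{th-alg} then approximates each $F_{\omega,l}$ within $2^{-L-1}$ by a maximum of $\poly(L)$ polynomials of size $\poly(L)$.
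\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-exp}]
The Chebyshev expansion of an analytic function on a cube converges geometrically. So the analytic functions defining $\phi$ are within $2^{-L}$, on $[-b,b]^n$, of polynomials $\phi_j$ of size $\poly(L)$, with a common denominator $2^{\poly(L)}$. The same combination of maxima and minima of the $\phi_j$ is a continuous root of $\prod_j(y-\phi_j(x))$. After rescaling, Theorem~\ref{th-alg} approximates it within $2^{-L}$ by a maximum of $\poly(L)$ polynomials of size $\poly(L)$. By Theorem~\ref{th-main}, $v$ is approximated within $3\cdot2^{-L}$ with $\poly(L)$ degrees of freedom.
\end{proof}

\subsection{Computation of the elements}
\begin{prop}\label{prop-algo}
Fix a problem satisfying {\rm(H1)--(H4)}, in which $f$, $\ell$, $\phi$ and the $g_i$ are polynomials with rational coefficients. There is an algorithm which, given $L$, computes in $\poly(L)$ bit operations a list of rational polynomials whose maximum is within $2^{-L}$ of $v$ on $Q\times[0,T]$.
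\end{prop}
\begin{proof}
The families of arcs, the integers $\kappa$ and $\Gamma$, and the exponents in the bounds above do not depend on $L$. They are constants of the algorithm. In a fixed number of variables, eliminations, squarefree parts, resultants and compositions take polynomial time, and so does the approximation of the roots of a univariate rational polynomial~\cite{BPR}.

We also need Taylor coefficients of order $\poly(L)$, with accuracy $2^{-\poly(L)}$. For a simple root of a polynomial, repeated implicit differentiation expresses them as rational functions, of bit size $\poly(L)$, of the value of the root at the center. For the arcs, the derivatives of the solution $(u,\mu)$ of~\eqref{e-kkt} are rational in $(z,u,\mu)$, with a power of the Jacobian as denominator. Derivatives in $\tau$ are Lie derivatives along $V$. So these coefficients are values, at a fixed algebraic point, of rational functions of bit size $\poly(L)$. In both cases they are computed in polynomial time. The Taylor polynomials were used only through inequalities, which survive a fine enough rounding if the degree is increased by one. Thus all charts and elements may be taken rational.

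There is no need to test which candidates are kept in Lemma~\ref{lem-charts}, or which root equals $F\circ\Phi$ in Theorem~\ref{th-alg}. We continue the construction with all candidates and with the real parts of the Taylor polynomials of all roots. We skip only the charts at whose center the relevant resultant vanishes. For each function $F=F_{\omega,1}$, this yields a list of $\poly(L)$ polynomials which contains those of Theorem~\ref{th-alg}.

Finally, we project $F$ on the semimodule generated by this list. Each coefficient $\min(F-w)$ is found within $2^{-L}$ by bisection and quantifier elimination. The projection is at most $F$. It is at least $F-2\cdot2^{-L}$, because the polynomials of Theorem~\ref{th-alg} receive coefficients at least $-2^{-L}$. Increasing $L$ by a constant gives the stated accuracy.
\end{proof}

\section{Examples in which high degree does not help}\label{sec-lower}
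In this section, $|\cdot|$ is the Euclidean norm. We measure the complexity of an element of arbitrary shape as follows.

\begin{defin}[Number of peaks]
For $w:Q\to\rmax$, let $\mathsf b(w)$ be the supremum, over all $c\in\R$ and all affine subspaces $\Sigma$, of the number of connected components of $\{x\in Q\cap\Sigma:w(x)\geq c\}$.
\end{defin}

A concave element has $\mathsf b(w)\leq1$. This includes the quadratic and Lipschitz elements of~\cite{AGL04}. If $w$ is a polynomial, then $\mathsf b(w)\leq C_n(1+\deg w)^n$ by the Oleinik--Petrovskii--Milnor--Thom bound~\cite[Chapter~7]{BPR}. The same is true if $w$ is a polynomial on a simplex or a box, and $-\infty$ elsewhere. So, for maxima of polynomials and for piecewise polynomials on such meshes, $\sum_i\mathsf b(w_i)$ is at most a constant times the number of degrees of freedom.

\begin{thm}\label{th-lower}
Let $n\geq5$ and $0<\gamma<n/2-2$. There is a problem~\eqref{problem} in dimension $n$, with $T=1$, and there are a cube $Q$ and a constant $c>0$, such that:
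\begin{enumerate}
\item $f$, $\ell$ and $\phi$ are rational polynomials, $U$ is a cube of $\R^3$, $\ell$ is concave and quadratic in $u$, and {\rm(H1)--(H3)} hold;
\item for all $\eps\in(0,1]$ and all functions $w_1,\dots,w_p:Q\to\rmax$,
\[
\sup_Q\Big|v^T-\max_iw_i\Big|\leq\eps\quad\Longrightarrow\quad\sum_{i=1}^p\mathsf b(w_i)\geq c\,\eps^{-\gamma}\enspace.
\]
\end{enumerate}
\end{thm}

In the problem below, a point spirals into the origin in finite time, and the controller chooses one sign in each sector that it crosses. These signs are the digits of a point of a Cantor set.

\begin{exmp}[Cantor problem]\label{ex-cantor}
Let $k=n-4$, let $M>0$ be rational, and let $W=k(1+M)$. The state is $(y,r,z,a)\in\R^k\times\R\times\CC\times\R$. The control is $(u,u')\in\CC\times\R$, restricted to the cube $[-W,W]^3$. Set
\[
\sigma(z)=\im(z^k),\qquad \chi(z)=\big((\re z)^{k-1-j}(\im z)^j\big)_{0\leq j<k}\in\R^k\enspace.
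\]
The dynamics and the rewards are
\begin{gather*}
\dot r=-1,\qquad \dot z=u,\qquad \dot a=u',\qquad \dot y=-a\,\sigma(z)\,\chi(z)\enspace,\\
\ell=-|ru+(1-iM)z|^2-\big(a^2-\sigma(z)^2\big)^2,\qquad \phi=-|y|^2\enspace.
\end{gather*}
The dynamics is triangular, so the trajectories issued from a cube are uniformly bounded on $[0,1]$. Thus assertion~(1) of Theorem~\ref{th-lower} holds for every cube $Q$. We study $v^1$ on the affine space $\Sigma=\{r=1,\ z=1,\ a=0\}$.

Starting from $\Sigma$ we have $r=1-s$. Put $\theta=M\log(1/r)$ and
\[
z_*=re^{i\theta},\qquad \sigma_*=\sigma(z_*)=r^k\sin k\theta,\qquad \chi_*=\chi(z_*)\enspace.
\]
Then $r\dot z_*+(1-iM)z_*=0$, and both $z_*$ and $\sigma_*$ are $W$-Lipschitz in $s$. For $j\geq0$, let $J_j$ be the time interval on which $j\pi\leq k\theta\leq(j+1)\pi$. We define
\[
\beta_j=\int_{J_j}\sigma_*^2\chi_*\,ds=\frac1M\int_{j\pi/k}^{(j+1)\pi/k}e^{-3k\theta/M}\sin^2(k\theta)\,\chi(e^{i\theta})\,d\theta\enspace,
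\]
and we let $K\subset\R^k$ be the set of all sums $\sum_{j\geq0}\pm\beta_j$.
\end{exmp}

\begin{lem}\label{lem-cantor}
Let $q=e^{-3k\pi/M}$ and $K_q=\{\sum_{j\geq0}\pm q^j\}$. Then $K$ is the image of $(K_q)^k$ by an invertible linear map.
\end{lem}
\begin{proof}
We have $\beta_{j+k}=(-1)^{k-1}q\beta_j$, so it is enough to prove that $\beta_0,\dots,\beta_{k-1}$ are independent. Let $\lambda$ be orthogonal to all of them. Then $\lambda\cdot\chi(e^{i\theta})$ has a zero inside each of the $k$ intervals of integration, which partition $[0,\pi]$. After division by $\sin^{k-1}\theta$, it is a polynomial in $\cot\theta$ of degree less than $k$, with $k$ distinct zeros. So $\lambda=0$.
\end{proof}

\begin{lem}\label{lem-dist}
There is $c_0>0$ such that $-\dist(y,K)^2\leq v^1\leq-c_0\dist(y,K)^2$ on $\Sigma$.
\end{lem}
\begin{proof}
Given signs $e_j=\pm1$, take $z=z_*$, and $a=e_j\sigma_*$ on $J_j$. This trajectory is admissible, because $\sigma_*$ vanishes at the ends of each $J_j$. Along it, $\ell=0$ and $y(1)=y(0)-\sum_je_j\beta_j$. This proves the first inequality.

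Now take any trajectory issued from $\Sigma$, and let $\delta=(-\int_0^1\ell\,ds)^{1/2}$. Its reward is $-\delta^2-|y(1)|^2$. The second inequality will follow from
\begin{equation}\label{e-near}
\dist(y(0)-y(1),K)\leq C\delta\enspace.
\end{equation}

\emph{The spiral.} We have $|\frac{d}{ds}(z/z_*)|=|ru+(1-iM)z|/r^2$. By the Cauchy--Schwarz inequality, $|z/z_*-1|\leq\delta r^{-3/2}$, and so $\int_0^1|z-z_*|\,ds\leq2\delta$. Also $\int_0^1|a^2-\sigma(z)^2|\,ds\leq\delta$. Since $z$ and $a$ are uniformly bounded, we obtain
\begin{equation}\label{e-spiral}
\Big|y(0)-y(1)-\int_0^1a\sigma_*\chi_*\,ds\Big|\leq C\delta,\qquad \sum_{j\geq0}D_j\leq C\delta\enspace,
\end{equation}
where $D_j=\int_{J_j}|a^2-\sigma_*^2|\,ds$.

\emph{The signs.} Fix $j$. Let $h$ be the largest value of $|\sigma_*|$ at a zero of $a$ in $J_j$, with $h=0$ if there is no such zero. Since $\log|\sigma_*|$ is concave in $\theta$, the set $\{s\in J_j:|\sigma_*|>h\}$ is an interval. On it, $a\sigma_*$ has a constant sign $e_j$, which we choose arbitrarily if the interval is empty. Let $G$ be its complement in $J_j$. From $\big||a|-|\sigma_*|\big|\,|\sigma_*|\leq|a^2-\sigma_*^2|$, we get
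\begin{equation}\label{e-sign}
|a-e_j\sigma_*|\,|\sigma_*|\leq|a^2-\sigma_*^2|+2h^2\mathbf 1_G\quad\text{on }J_j\enspace.
\end{equation}

Let $r_j$ be the largest value of $r$ on $J_j$, so that $r\geq e^{-\pi/(kM)}r_j$ there. On $G$ we have $|\sin k\theta|\leq Chr_j^{-k}$, and $ds=r\,d\theta/M$. So $G$ has measure at most $Chr_j^{1-k}$. Since $|\chi_*|\leq Cr_j^{k-1}$, we get $\int_Gh^2|\chi_*|\,ds\leq Ch^3$.

On the other hand, suppose that $h>0$, and take a time in $J_j$ at which $a=0$ and $|\sigma_*|=h$. Within distance $h/(4W)$ of this time, $|a|\leq h/4$ and $|\sigma_*|\geq3h/4$. In particular this interval lies in $J_j$, and $D_j\geq h^3/(4W)$. Therefore~\eqref{e-sign} gives
\[
\Big|\int_{J_j}a\sigma_*\chi_*\,ds-e_j\beta_j\Big|\leq CD_j\enspace,
\]
with $C$ independent of $j$. Summing over $j$ and using~\eqref{e-spiral}, we obtain~\eqref{e-near}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
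Since $2\gamma<k$, we can choose $M$ so that $q<1/2$ and $k\log2/\log(1/q)\geq2\gamma$. Let $Q$ be a cube containing the points of $\Sigma$ with $y\in K$. By Lemma~\ref{lem-cantor}, for each $j\geq0$ the set $K$ splits into $2^{kj}$ nonempty parts at mutual distances at least $c_1q^j$, where $c_1>0$.

Suppose that $|v^1-\max_iw_i|\leq\eps$ on $Q$, and consider
\[
\mathcal E=\bigcup_{i=1}^p\{x\in Q\cap\Sigma:w_i(x)\geq-\eps\}\enspace.
\]
This set has at most $\sum_i\mathsf b(w_i)$ connected components. We identify $\Sigma$ with $\R^k$. By Lemma~\ref{lem-dist}, $\mathcal E$ contains $K$, and each of its points is within $\sqrt{2\eps/c_0}$ of $K$. If $c_1q^j>2\sqrt{2\eps/c_0}$, then no component of $\mathcal E$ meets two of the parts of $K$, so that $\sum_i\mathsf b(w_i)\geq2^{kj}$. The largest such $j$ gives the bound $c\,\eps^{-\gamma}$. If there is no such $j$, then $\eps$ is bounded below, and it suffices that $\mathcal E$ is nonempty.
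\end{proof}

In Example~\ref{ex-cantor}, the reward of a fixed control is a function of the initial state whose second derivatives are locally bounded, uniformly in the control. So $v^1$ is semiconvex near $Q$, and $O(\eps^{-n/2})$ quadratic elements approximate it within $\eps$, by the approximation theorem for convex sets of~\cite{Dud}; see also~\cite{Lak,GMQ}. Theorem~\ref{th-lower} is thus sharp up to the additive constant $2$ in the exponent. If we subtract $\eta(|u|^2+u'^2)$ from $\ell$, for any $\eta>0$, then (H4) holds and Corollary~\ref{cor-exp} applies, with constants depending on $\eta$.

The absence of state constraints in Corollary~\ref{cor-exp} cannot be dropped either.

\begin{exmp}[State constraints]
In Example~\ref{ex-cantor}, add a state $\zeta\in\CC$, and replace $\dot z=u$ by $\dot z=\zeta$, $\dot\zeta=u$. Take $\ell=-|u|^2-u'^2$, which satisfies (H4), and let $U$ be a large cube. Constrain the state to the algebraic set
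\[
r\zeta+2(1-iM)z=0,\qquad a^2=\sigma(z)^2\enspace.
\]
From $r=z=1$, the admissible trajectories are exactly those with $z=z_*^2$ and $a=\pm\sigma(z)$, with one sign between consecutive zeros of $\sigma(z)$. They all have the same running reward. Hence $v^1$ equals a constant minus $\dist(y,K')^2$ at these initial points, where $K'$ is as in Lemma~\ref{lem-cantor}, with $q=e^{-(6k-1)\pi/(2M)}$. The counting argument above gives the lower bound $c\,\eps^{-\gamma}$ for any prescribed $\gamma<k/2$, now in dimension $k+6$.
\end{exmp}

\end{document}
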